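\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{An Elementary Proof of Existence and Uniqueness\\
in Nonlinear Propagator Models under Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
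\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Abi Jaber, Bondi,
De Carvalho, Neuman and Tuschmann on optimal trading with nonlinear transient
price impact. The model has positive slippage costs and an impact function with
bounded derivative. The theorem states that, under a monotonicity condition, there
is exactly one optimal strategy, and that it is the only solution of a nonlinear
stochastic Fredholm equation. We obtain it from one inequality and the completeness
of the space of strategies, with no weak topology and no theorem of convex analysis.
We also shorten the proofs of their two existence theorems that do not assume
monotonicity. One of them concerns large slippage costs, signals with bounded
pathwise $L^2$-norm and an impact function whose derivative is also Lipschitz.
We extend it from countable to arbitrary probability spaces.
\end{abstract}

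\begin{description}
\item[Mathematics Subject Classification:] 93E20, 60H30, 91G80
\item[JEL Classification:] C02, C61, G11
\item[Keywords:] Optimal trading, nonlinear price impact, propagator model,
Fredholm equations, monotone operators
\end{description}

\section{Introduction}

A trader who executes a large order pushes the price against herself. The size of
this displacement is concave in the traded volume, roughly like a square root, and
it fades slowly, roughly like a power of the elapsed time (see
\cite[Chapters 12 and 13]{BBDG}). Nonlinear propagator models account for both
observations. A trading rate $u$ shifts the price at time $t$ by
\begin{equation}\label{eq:impact}
h\Big(\int_0^t G(t,s)u_s\,\dd s\Big),
\end{equation}
where the kernel $G$ describes the decay and the function $h$ the concavity.

For linear $h$, Gatheral, Schied and Slynko \cite{GSS} characterized optimal
liquidation by a Fredholm equation, and Abi Jaber and Neuman \cite{AN} solved the
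problem with general kernels and stochastic signals. For nonlinear $h$ and
exponential $G$, optimal strategies were found by Alfonsi, Fruth and Schied
\cite{AFS} and, in the presence of a signal, by Hey, Mastromatteo, Muhle-Karbe and
Webster \cite{HMMW}.

Abi Jaber, Bondi, De Carvalho, Neuman and Tuschmann \cite{ABDNT} treated a nonlinear
$h$, a general kernel and a signal together. Their main theorem
\cite[Theorem 2.6]{ABDNT} assumes that the marginal cost of transient impact is a
monotone operator. It concludes that the optimal strategy exists, is unique, and is
characterized by a nonlinear stochastic Fredholm equation. De Carvalho, Ouazzani
Chahdi and Szymanski \cite{DOS} have since adapted the methods of \cite{ABDNT} to a
model with market resistance, and Lee \cite{Lee} has studied price manipulation
under \eqref{eq:impact}.

The purpose of this paper is to simplify the proof of that theorem. The only earlier
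proof we know is \cite[Section 4]{ABDNT}. It splits the gain functional into six
terms and differentiates each of them, rearranging the inventory penalties by
Fubini's theorem. It then proves positivity of the penalty operator by a separate
computation and deduces strong concavity. Seven results of convex analysis are quoted
from \cite{BC} along the way. Those that give existence rest on weak compactness and
on the weak lower semi-continuity of convex functions. Our contributions are as
follows.

\medskip
\textbf{Existence and uniqueness under monotonicity.}
Two observations shorten the proof of Theorem \ref{T:main} to about a page. First, a
single integration by parts, done \emph{before} differentiating, turns the whole
gain functional into one inner product plus a constant. The same identity shows that
the penalty operator is positive semi-definite, and the Fredholm equation then comes
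from the product rule. Second, monotonicity places the gain functional below each of
its tangent paraboloids. Used at different base points, this one inequality shows
that the value is finite, that maximizing sequences are Cauchy, that their limit is
optimal, and that the equation has no other solution. Coercivity, weak convergence
and the results from \cite{BC} are not needed.

The general tools are classical. The link between monotone derivatives and convexity
goes back to Kachurovskii \cite{Kach}. The midpoint argument for the Cauchy property
is that of the Hilbert projection theorem \cite{Riesz}, and is standard for strongly
convex functionals \cite[Chapter 9]{Allaire}. Integration by parts is a familiar
device in optimal execution, see e.g.\ \cite{LN}. The theorem and the formula for the
derivative are due to \cite{ABDNT}.

\medskip
\textbf{Results without monotonicity.}
The same representation leads to short proofs of the other two existence theorems of
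\cite{ABDNT}. Theorem \ref{T:countable} gives existence on a countable probability
space when $h$ is continuous and strictly sublinear. Theorem \ref{T:large} gives
existence and uniqueness when the slippage parameter exceeds an explicit threshold,
$h'$ is bounded and Lipschitz, and the signals have bounded pathwise $L^2$-norm. Its
proof is a contraction argument. In contrast to \cite[Theorem 2.11]{ABDNT}, it
requires neither a countable probability space nor a positive semi-definite kernel.

\paragraph{Organization of the paper.}
Section \ref{s:results} sets up the model and states the three theorems.
Section \ref{s:main} contains the entire proof of the main one.
Sections \ref{s:countable} and \ref{s:large} prove the other two.

\section{Problem formulation and main theoretical results}\label{s:results}

We work in the model of \cite[Section 2]{ABDNT}. Let $T>0$, and let
$(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},\PP)$ satisfy the usual conditions.
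Write $\E_t$ for conditional expectation given $\mathcal F_t$. Trading rates belong
to the Hilbert space $\cL^2$ of progressively measurable,
$(\dd t\otimes\PP)$-square-integrable real processes, with
\[
\langle u,v\rangle:=\E\Big[\int_0^T u_tv_t\,\dd t\Big],
\qquad \norm{u}:=\langle u,u\rangle^{1/2}.
\]

\begin{definition}
We call a measurable Volterra kernel $K\colon[0,T]^2\to\R$ \emph{admissible} when
\[
C_K:=\sup_{t\in[0,T]}\int_0^t|K(t,s)|^2\,\dd s<\infty .
\]
The associated operator on $\cL^2$ and its adjoint are
\[
(\bK u)_t:=\int_0^tK(t,s)u_s\,\dd s,\qquad
(\bK^*u)_t=\int_t^TK(s,t)\,\E_t[u_s]\,\dd s .
\]
\end{definition}

The Cauchy--Schwarz inequality gives the pathwise bound
\begin{equation}\label{eq:CS}
|(\bK u)_t|^2\le C_K\int_0^T u_s^2\,\dd s,\qquad t\in[0,T],
\end{equation}
so $\bK$, and hence $\bK^*$, has operator norm at most $\sqrt{TC_K}$.

The data of the problem are an admissible kernel $G$, a process $g\in\cL^2$, a
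fundamental price $S\in\cL^2$ with $S_T\in L^2(\Omega,\mathcal F_T,\PP)$, an initial
inventory $X_0\in\R$, a slippage parameter $\gamma>0$, penalty parameters
$\phi,\varrho\ge0$, and a continuous impact function $h\colon\R\to\R$ of at most
linear growth. A rate $u\in\cL^2$ produces the inventory, price distortion and
execution price
\[
X^u_t:=X_0+\int_0^tu_s\,\dd s,\qquad Z^u:=g+\bG u,\qquad
S^u:=S+\frac\gamma2u+h(Z^u),
\]
all of which lie in $\cL^2$. The trader maximizes over $\cL^2$ the gain functional
\begin{equation}\label{eq:J}
\J(u):=\E\Big[-\int_0^TS^u_tu_t\,\dd t+X^u_TS_T
-\frac\phi2\int_0^T(X^u_t)^2\,\dd t-\frac\varrho2(X^u_T)^2\Big].
\end{equation}
The alpha signal is the process $\alpha\in\cL^2$ given by
$\alpha_t:=\E_t[S_T-S_t]$. We also set
\[
w(t):=\phi(T-t)+\varrho,\qquad H(t,s):=w(t)\mathbf 1_{\{t>s\}},\qquad
\tilde\alpha:=\alpha-X_0w .
\]
The kernel $H$ is admissible. It is written $H_{\phi,\varrho}$ in \cite{ABDNT}.

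\subsection{Main results on the optimal strategy}

When $h$ is differentiable with bounded derivative, define
$\bA\colon\cL^2\to\cL^2$ by
\[
\bA(u):=h(Z^u)+\bG^*\big(h'(Z^u)u\big).
\]
We do not assume that $h'$ is continuous. It is Borel measurable, being a pointwise
limit of continuous functions. The nonlinear stochastic Fredholm equation is
\begin{equation}\label{eq:Fredholm}
\gamma u_t+\bA(u)_t+(\bH u)_t+(\bH^*u)_t
=\alpha_t-X_0\big(\phi(T-t)+\varrho\big),\qquad(\dd t\otimes\PP)\text{-a.e.}
\end{equation}
Its solutions are the zeros of the residual
\[
\bR(u):=\tilde\alpha-\gamma u-\bA(u)-(\bH+\bH^*)u .
\]

\begin{theorem}\label{T:main}
Let $h$ be differentiable with bounded derivative, and suppose that
\begin{equation}\label{eq:monotone}
\langle\bA(u)-\bA(v),u-v\rangle\ge0,\qquad u,v\in\cL^2 .
\end{equation}
Then $\J$ has exactly one maximizer $\hat u$ in $\cL^2$, and $\hat u$ is the only
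solution of \eqref{eq:Fredholm} in $\cL^2$. Moreover,
\begin{equation}\label{eq:error}
\frac\gamma2\norm{u-\hat u}^2\le\J(\hat u)-\J(u)\le\frac1{2\gamma}\norm{\bR(u)}^2,
\qquad u\in\cL^2 .
\end{equation}
\end{theorem}

We prove Theorem \ref{T:main} in Section \ref{s:main}.

\begin{remark}
Theorem \ref{T:main} contains \cite[Theorem 2.6]{ABDNT}. The statement there also
asks that $h$ be nonnegative and strictly sublinear, although neither condition is
essential to the original proof. The bounds \eqref{eq:error} are a by-product of our
argument. The quantity $\norm{\bR(u)}^2$ is the error metric of
\cite[Section 3.1]{ABDNT}. Under \eqref{eq:monotone} it therefore controls both the
loss in performance and the distance to $\hat u$.
\end{remark}

The next two theorems do not assume \eqref{eq:monotone}. They are proved in
Sections \ref{s:countable} and \ref{s:large}.

\begin{theorem}\label{T:countable}
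Let $\Omega$ be countable, with $\mathcal F=2^\Omega$. Let $h$ be continuous, with
$|h(x)|\le c(1+|x|^\zeta)$ on $\R$ for some $c>0$ and $\zeta\in(0,1)$. Then $\J$ has
a maximizer in $\cL^2$. If $h$ is also differentiable with bounded derivative, every
maximizer solves \eqref{eq:Fredholm}.
\end{theorem}

For the last result, put
\[
\norm{u}_{\infty,2}:=\operatorname*{ess\,sup}_{\omega\in\Omega}
\Big(\int_0^Tu_t(\omega)^2\,\dd t\Big)^{1/2}\in[0,\infty].
\]

\begin{theorem}\label{T:large}
Let $h$ be differentiable, with $h'$ bounded and $L$-Lipschitz, and let
$\norm{\alpha}_{\infty,2}$ and $\norm{g}_{\infty,2}$ be finite. Define the finite
constants
\[
\kappa:=2\sqrt T\big(\norm{h'}_\infty\sqrt{C_G}+\sqrt{C_H}\big),\qquad
b:=\norm{\tilde\alpha-h(g)}_{\infty,2},
\]
which do not depend on $\gamma$. If
\begin{equation}\label{eq:threshold}
\gamma>\kappa+\big(L\sqrt T\,C_G\,b\big)^{1/2},
\end{equation}
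then \eqref{eq:Fredholm} has exactly one solution $\hat u$ in $\cL^2$. It is the only
maximizer of $\J$, and $\norm{\hat u}_{\infty,2}\le b/(\gamma-\kappa)$.
\end{theorem}

\begin{remark}
Theorem \ref{T:countable} contains \cite[Theorem 2.10]{ABDNT}, where $h$ is assumed
Lipschitz. Theorem \ref{T:large} contains \cite[Theorem 2.11]{ABDNT} and removes four
of its hypotheses: countability of $\Omega$, strict sublinearity of $h$, positive
semi-definiteness of $\bG$, and finiteness of $\sup_t\int_t^T|G(s,t)|^2\,\dd s$.
\end{remark}

\section{Proof of Theorem \ref{T:main}}\label{s:main}

We write $\J$ as an inner product, derive inequality \eqref{eq:tangent} from it, and
apply that inequality at suitable base points.

\subsection{\texorpdfstring{$\bR$ is the G\^ateaux derivative of $\J$}{R is the
Gateaux derivative of J}}

\begin{lemma}\label{L:product}
For every $u\in\cL^2$ we have $\langle\bH u,u\rangle\ge0$ and
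\begin{equation}\label{eq:product}
\J(u)=\J(0)+\langle P(u),u\rangle,\qquad\text{where }
P(u):=\tilde\alpha-\frac\gamma2u-\bH u-h(Z^u).
\end{equation}
If $h$ is differentiable with bounded derivative, then
\begin{equation}\label{eq:derivative}
\frac{\dd}{\dd s}\J(u+sv)=\langle\bR(u+sv),v\rangle,\qquad u,v\in\cL^2,\ s\in\R .
\end{equation}
\end{lemma}

\begin{proof}
Let $x\in\R$ and $X_t:=x+\int_0^tu_s\,\dd s$, so that $wX=xw+\bH u$. Integrating
$(wX^2)'=-\phi X^2+2wXu$ over $[0,T]$, using $w(T)=\varrho$ and taking expectations,
we get
\[
\E\Big[\frac\phi2\int_0^TX_t^2\,\dd t+\frac\varrho2X_T^2\Big]
=\frac{w(0)}2x^2+\langle xw+\bH u,u\rangle .
\]
The choice $x=0$ gives $\langle\bH u,u\rangle\ge0$. The choice $x=X_0$ turns
\eqref{eq:J} into \eqref{eq:product}, because
$\E[X^u_TS_T-\int_0^TS_tu_t\,\dd t]=X_0\E[S_T]+\langle\alpha,u\rangle$ by the tower
property.

As $u$ is arbitrary, it suffices to prove \eqref{eq:derivative} at $s=0$. The
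quotient $(h(Z^u+s\bG v)-h(Z^u))/s$ tends pointwise to $h'(Z^u)\bG v$ as $s\to0$. It
is dominated by $\norm{h'}_\infty|\bG v|\in\cL^2$, so it also converges in $\cL^2$.
The product rule therefore applies to \eqref{eq:product} and gives
\[
\frac{\dd}{\dd s}\Big|_{s=0}\J(u+sv)
=\langle P(u),v\rangle-\Big\langle\frac\gamma2v+\bH v+h'(Z^u)\bG v,\,u\Big\rangle
=\langle\bR(u),v\rangle .\qedhere
\]
\end{proof}

\subsection{\texorpdfstring{If $\bA$ is monotone, then $\J$ lies below its tangent
paraboloids}{If A is monotone, then J lies below its tangent paraboloids}}

\begin{lemma}\label{L:tangent}
Under the hypotheses of Theorem \ref{T:main},
\begin{equation}\label{eq:tangent}
\J(u+v)\le\J(u)+\langle\bR(u),v\rangle-\frac\gamma2\norm v^2,\qquad u,v\in\cL^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $f(s):=\J(u+sv)-s\langle\bR(u),v\rangle+\frac\gamma2s^2\norm v^2$. By
Lemma \ref{L:product}, $f$ is differentiable on $\R$, with
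\[
f'(s)=-\langle\bA(u+sv)-\bA(u),v\rangle-2s\langle\bH v,v\rangle .
\]
For $s>0$ this is nonpositive, by \eqref{eq:monotone} and
$\langle\bH v,v\rangle\ge0$. The mean value theorem gives $f(1)\le f(0)$, which is
\eqref{eq:tangent}.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem \ref{T:main}]
\emph{The value is finite.} Maximizing both sides of \eqref{eq:tangent} over $v$
gives
\begin{equation}\label{eq:value}
M:=\sup_{\cL^2}\J\le\J(u)+\frac1{2\gamma}\norm{\bR(u)}^2<\infty,\qquad u\in\cL^2 .
\end{equation}

\emph{The value is attained.} Let $\J(u^n)\to M$. Apply \eqref{eq:tangent} at
$u=(u^n+u^m)/2$ with $v=\pm(u^n-u^m)/2$, and add the two inequalities. The linear
terms cancel and $\J(u)\le M$, so
\[
\frac\gamma4\norm{u^n-u^m}^2\le2M-\J(u^n)-\J(u^m).
\]
Thus $(u^n)$ is Cauchy and has a limit $\hat u\in\cL^2$. At the base point $\hat u$,
\eqref{eq:tangent} gives $\J(u^n)\le\J(\hat u)+\langle\bR(\hat u),u^n-\hat u\rangle$.
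Letting $n\to\infty$, we obtain $\J(\hat u)=M$.

\emph{Characterization and uniqueness.} The function
$s\mapsto\J(\hat u+s\bR(\hat u))$ is maximal at $s=0$, where its derivative is
$\norm{\bR(\hat u)}^2$ by \eqref{eq:derivative}. Hence $\bR(\hat u)=0$, that is,
$\hat u$ solves \eqref{eq:Fredholm}. Now \eqref{eq:tangent} at $\hat u$ is the left
inequality in \eqref{eq:error}, and \eqref{eq:value} is the right one. Finally,
\eqref{eq:error} forces $u=\hat u$ whenever $\J(u)=M$ or $\bR(u)=0$.
\end{proof}

\section{Proof of Theorem \ref{T:countable}}\label{s:countable}

Like \cite[Section 6]{ABDNT}, we use the direct method and Vitali's theorem. The
shortcut is that $u\mapsto(\bG u)_t(\omega)$ is a bounded linear functional whenever
$\omega$ has positive probability. This replaces the optional projection and
Hilbert--Schmidt arguments used there.

\begin{proof}[Proof of Theorem \ref{T:countable}]
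Let $p:=2/\zeta>2$, and write $\norm{\cdot}_p$ for the norm of
$L^p(\dd t\otimes\PP)$. For a constant $C$ independent of $u$,
\begin{equation}\label{eq:Lp}
\norm{h(Z^u)}_p\le c\big(T^{1/p}+\norm{Z^u}^\zeta\big)\le C(1+\norm u)^\zeta .
\end{equation}
As $\dd t\otimes\PP$ is finite, a bound of the same form holds for $\norm{h(Z^u)}$.
By Lemma \ref{L:product},
\begin{equation}\label{eq:split}
\J(u)=\J(0)+\langle\tilde\alpha-h(Z^u),u\rangle-q(u),\qquad
q(u):=\frac\gamma2\norm u^2+\langle\bH u,u\rangle\ge\frac\gamma2\norm u^2 .
\end{equation}
Since $\zeta<1$, it follows that $\J$ is bounded above and tends to $-\infty$ as
$\norm u\to\infty$. A maximizing sequence $(u^n)$ is therefore bounded. After passing
to a subsequence, it converges weakly to some $\hat u\in\cL^2$.

If $\PP(\{\omega\})>0$, then \eqref{eq:CS} gives
$|(\bG u)_t(\omega)|^2\le C_G\norm u^2/\PP(\{\omega\})$ for all $u$ and $t$. Weak
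convergence thus implies $Z^{u^n}_t(\omega)\to Z^{\hat u}_t(\omega)$. Since $\Omega$
is countable and $h$ is continuous, $h(Z^{u^n})\to h(Z^{\hat u})$ almost everywhere.
This sequence is bounded in $L^p$ by \eqref{eq:Lp}, so it converges in $\cL^2$ by
Vitali's theorem. Hence
$\langle\tilde\alpha-h(Z^{u^n}),u^n\rangle\to
\langle\tilde\alpha-h(Z^{\hat u}),\hat u\rangle$. Also,
\[
q(u^n)=q(\hat u)+\langle\gamma\hat u+(\bH+\bH^*)\hat u,\,u^n-\hat u\rangle
+q(u^n-\hat u)\ge q(\hat u)+o(1).
\]
By \eqref{eq:split}, $\lim_n\J(u^n)\le\J(\hat u)$, so $\hat u$ is a maximizer. If $h$
has a bounded derivative and $u$ is any maximizer, then \eqref{eq:derivative} with
$s=0$ and $v=\bR(u)$ gives $\bR(u)=0$.
\end{proof}

\section{Proof of Theorem \ref{T:large}}\label{s:large}

The proof in \cite{ABDNT} combines existence on countable spaces, an a priori bound
on all solutions and the convergence of a numerical scheme. We instead construct one
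solution in a ball for $\norm{\cdot}_{\infty,2}$, by a contraction in the norm of
$\cL^2$. Estimate \eqref{eq:contraction} follows the computation in
\cite[Section 7]{ABDNT}. It needs only one of its two points to lie in the ball, so
it also gives uniqueness and optimality in all of $\cL^2$.

\begin{proof}[Proof of Theorem \ref{T:large}]
The solutions of \eqref{eq:Fredholm} are the fixed points of
\[
\Psi(u):=u+\gamma^{-1}\bR(u)=\gamma^{-1}\big(\tilde\alpha-\bA(u)-(\bH+\bH^*)u\big).
\]
Set $r:=b/(\gamma-\kappa)$ and $\theta:=(\kappa+L\sqrt T\,C_G\,r)/\gamma$. By
\eqref{eq:threshold}, $\theta<1$. The ball
$B:=\{u\in\cL^2:\norm u_{\infty,2}\le r\}$ is closed in $\cL^2$, because a convergent
sequence in $\cL^2$ has a subsequence whose paths converge almost surely in
$L^2([0,T])$.

\emph{The ball is invariant.} Let $K$ be admissible and $u\in B$. The
Cauchy--Schwarz and conditional Jensen inequalities give,
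$(\dd t\otimes\PP)$-almost everywhere,
\[
|(\bK^*u)_t|^2\le\int_t^T|K(s,t)|^2\,\dd s\;\,\E_t\Big[\int_0^Tu_s^2\,\dd s\Big]
\le\norm u_{\infty,2}^2\int_t^T|K(s,t)|^2\,\dd s .
\]
The same holds for any $u$ with $\norm u_{\infty,2}<\infty$. Integrating this bound
and \eqref{eq:CS} in $t$, we see that $\bK^*$ and $\bK$ have norm at most
$\sqrt{TC_K}$ for $\norm{\cdot}_{\infty,2}$ as well. Since
$|h(Z^u)-h(g)|\le\norm{h'}_\infty|\bG u|$, we obtain
\[
\gamma\norm{\Psi(u)}_{\infty,2}\le b+\kappa\norm u_{\infty,2}\le b+\kappa r=\gamma r,
\qquad u\in B .
\]

\emph{The map contracts.} Let $u\in B$ and $v\in\cL^2$. Then
\[
\bA(u+v)-\bA(u)=h(Z^{u+v})-h(Z^u)+\bG^*\big(h'(Z^{u+v})v\big)
+\bG^*\big((h'(Z^{u+v})-h'(Z^u))u\big).
\]
By \eqref{eq:CS}, $\norm{(\bG v)u}\le\sqrt{C_G}\,r\norm v$, so the last term has norm
at most $L\sqrt T\,C_G\,r\norm v$. The other terms, together with $(\bH+\bH^*)v$,
contribute at most $\kappa\norm v$. Therefore
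\begin{equation}\label{eq:contraction}
\norm{\Psi(u+v)-\Psi(u)}\le\theta\norm v,\qquad u\in B,\ v\in\cL^2 .
\end{equation}
Banach's fixed point theorem gives $\hat u\in B$ with $\Psi(\hat u)=\hat u$.

\emph{Uniqueness and optimality.} For $v\in\cL^2\setminus\{0\}$ and $s>0$,
\eqref{eq:contraction} yields
\[
\langle\bR(\hat u+sv),v\rangle
=\gamma\langle\Psi(\hat u+sv)-\Psi(\hat u)-sv,\,v\rangle
\le-\gamma(1-\theta)s\norm v^2<0 .
\]
Taking $s=1$ shows that $\hat u+v$ does not solve \eqref{eq:Fredholm}. By
\eqref{eq:derivative} and the mean value theorem, we also have
$\J(\hat u+v)<\J(\hat u)$.
\end{proof}

\end{document}
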